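# Half-Space Dominance and Equilibrium Selection on Lattices under Arbitrary Small Positive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-run predictions in games usually depend on how agents make mistakes. We show that on large lattices this dependence disappears for a broad class of games. Call an action *half-space dominant* if it is the unique best response whenever all neighbors on one side of a generic hyperplane play it. In every dimension and for every finite neighborhood, such an action takes over most of the population from any initial profile, in a time independent of the population size. The probability of a mistake must lie below a constant, and the probability of choosing the action must have a positive lower bound, however small. Mistakes may otherwise be biased and history-dependent in any way. For memoryless local rules we also obtain exponential ergodicity, without reversibility or monotonicity. For binary supermodular games that are symmetric under reflection, half-space dominance is also necessary for selection by all such rules. Apart from ties, this completely classifies these games at low noise into selection and permanent lock-in.

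## I. Introduction

When many agents repeatedly adapt to their neighbors, occasional mistakes can decide which convention prevails. The theory of stochastic stability [1], [2] makes this precise, and log-linear learning [3] gives its most tractable case, in which maximizers of a potential are selected. Real agents need not follow a prescribed rule, however, and their payoffs may change in response to past play.

Collins, Xu, and Brown [4] address changing payoffs by coupling a history-dependent binary game to a static one. Their coupling holds for every local and monotone learning rule. Their selection theorem, on the other hand, is for log-linear learning, and it needs the payoff comparison to hold after every history. They ask about richer action spaces, and about comparisons that hold only in expectation. Behind these questions lies a basic one: which actions are selected regardless of the learning rule and of the occasional misbehavior of the environment?

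In a fixed population, Bergin and Lipman [5] show that state-dependent mistakes can select any strict convention. Positive results therefore restrict the bias of the mistakes [6]–[8] or use local interaction. Ellison [9] treats 1/2-dominant actions on the planar nearest-neighbor torus. Lee, Szeidl, and Valentinyi [10] show that, for given state-dependent mistakes, a sufficiently large planar torus selects the risk-dominant action. These results send the noise to zero with the population held fixed. They do not describe a large population at a fixed noise level, where mistakes are always occurring somewhere. In that regime log-linear learning can be studied through Gibbs measures [3], but a general rule is not reversible.

For nonreversible lattice systems, Toom's theorem [11] and its continuous-time versions [12], [13] give conditions under which an established convention survives small noise; see [14] for a modern account. The instability half of Toom's theorem concerns noise that acts only against the convention. It does not show that a convention is overturned when nearly all mistakes support it. The closest precedent for that conclusion is Chen's work [15], [16] on nearest-neighbor growth models in which a birth needs two parents.

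In this paper we prove such a conclusion for every dimension, every finite neighborhood, and every finite action set, under the geometric condition of half-space dominance (Theorem 1). The admissible probability of a harmful mistake does not depend on the probability of a helpful one, provided the latter is bounded away from zero. Memoryless rules of this kind are exponentially ergodic (Theorem 2). For binary supermodular games with reflection symmetry, the condition is exact (Theorem 3). To our knowledge these results are new, except that the lock-in part of Theorem 3 is of the known Toom type.

The proof borrows the multiscale treatment of sparse errors from Gács [17] and Bramson and Gray [12], the induction on the dimension of a face from bootstrap percolation [18], and the tracing of disagreements from [19]. The new ingredient is a sequence of couplings to processes confined to growing unions of zonotopes. Each confined process repairs its own defects for long enough to await the rare event that passes control to the next one.

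## II. Model

### A. Game Formulation

The agents are the sites of $\mathbb Z^d$, $d\ge1$, or of the torus $(\mathbb Z/n\mathbb Z)^d$. Fix a finite nonempty set $\mathcal N=-\mathcal N\subset\mathbb Z^d\setminus\{0\}$. The neighbors of agent $i$ are the sites of $i+\mathcal N$. All agents have the same finite action set, and $a_i(t)$ is the action of $i$ at time $t$. A static *reference game* gives agent $i$ the utility $\hat U(a_i,(a_{i+v})_{v\in\mathcal N})$.

A vector $u\in\mathbb R^d$ is *generic* if $u\cdot v\ne0$ for all $v\in\mathcal N$. A *half* is a set
$$S_u=\{v\in\mathcal N:u\cdot v>0\},\qquad u\text{ generic}.$$

**Definition 1 (half-space dominance).** Action $b$ is *half-space dominant* if it is the unique best response of $i$ whenever there is a half $S$ such that all agents in $i+S$ play $b$.

For example, suppose that agents play the same two-player game with each neighbor, with weights $w_v=w_{-v}>0$. Every half carries exactly half of the weight. Hence a strictly 1/2-dominant action [20] is half-space dominant. In a $2\times2$ coordination game, this is the strictly risk-dominant action.

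For actions $\{0,1\}$, let $\Delta(S)$ be the payoff advantage of $1$ when exactly the neighbors in $i+S$ play $1$. The game is *supermodular* if $\Delta$ is nondecreasing under inclusion. It is *reflection symmetric* if $\Delta(-S)=\Delta(S)$ for all $S\subset\mathcal N$.

### B. Properties of Learning Rules

Each agent has an independent rate-one Poisson clock. Each ring, called a *mark*, carries an independent uniform label $\xi\in[0,1]$. At a mark at time $t$, agent $i$ uses $\xi$ to sample an action from a distribution $\pi_{i,t}$. This distribution may depend on the agent, the time, and the entire past of play and of the environment. When studying an action $b$, we sample so that $b$ is chosen exactly when $\xi\le\pi_{i,t}(b)$. We call the result a *learning process*.

The main results use two conditions on $b$:

- $(\mathrm A_p)$: $\pi_{i,t}(b)\ge1-p$ whenever all agents in $i+S$ play $b$ for some half $S$.
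- $(\mathrm B_q)$: $\pi_{i,t}(b)\ge q$ always.

**Definition 2.** A learning process is

1. *$p$-accurate* if a unique best response of the reference game always has probability at least $1-p$;
2. *positive* if, for some $q>0$, every action always has probability at least $q$;
3. *memoryless* if $\pi_{i,t}$ is a deterministic function of $i$, $t$, and the current actions of $i$ and its neighbors.

If $b$ is half-space dominant, every $p$-accurate positive process satisfies $(\mathrm A_p)$, and $(\mathrm B_q)$ for some $q>0$.

### C. Example Learning Rules

Log-linear learning, probit choice, and best response with state-dependent mistakes of full support are accurate and positive when their noise is small. Condition $(\mathrm A_p)$ also allows a random, history-dependent environment. Call the payoff of $b$ minus the best competing payoff the *lead* of $b$.

**Proposition 1.** *Let $b$ be half-space dominant, with reference lead at least $g>0$ whenever a half plays $b$. Suppose that an agent whose actual lead is at least $g/2$ chooses $b$ with probability at least $1-p/2$. If at every revision*
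$$\mathbb E\big[(\text{reference lead}-\text{actual lead})_+\mid\text{past}\big]\le pg/4,\tag{1}$$
*then $(\mathrm A_p)$ holds.*

*Proof.* When a half plays $b$, Markov's inequality shows that the actual lead is below $g/2$ with conditional probability at most $p/2$. ∎

For $b=1$, alignment in the sense of [4] makes the left side of (1) zero.

## III. Main Contribution

We state the results here and defer the coupling construction to Section V.

**Theorem 1.** *For every $\mathcal N$ and $\varepsilon>0$ there is $p>0$ with the following property. For every $q>0$ there are $t_0$ and $n_0$ such that every learning process satisfying $(\mathrm A_p)$ and $(\mathrm B_q)$, on $\mathbb Z^d$ or on a torus of side $n\ge n_0$, obeys*
$$\Pr(a_i(t)=b)\ge1-\varepsilon$$
*for all agents $i$, all $t\ge t_0$, and all initial profiles.*

The order of the quantifiers is the point: $p$ is fixed before $q$. Mistakes against $b$ may outnumber mistakes in its favor by any factor. That factor affects the waiting time and the required population, but not which action is selected.

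The positive part in (1) cannot be dropped. Take a binary game in which $0$ is half-space dominant, and at each revision give action $1$ a huge bonus with probability $p/2$. Then $1$ is dominant in expectation, yet Theorem 1 shows that low-noise log-linear learning selects $0$.

**Theorem 2.** *For every $\mathcal N$ there is $p>0$ such that for every $q>0$ there are $t_0$ and $n_0$ with the following property. Run two copies $a,a'$ of a memoryless process satisfying $(\mathrm A_p)$ and $(\mathrm B_q)$, with the same marks and arbitrary initial profiles, on $\mathbb Z^d$ or on a torus of side $n\ge n_0$. Then*
$$\Pr(a_i(t)\ne a_i'(t))\le e^{1-t/t_0}.$$
*In particular, if the rule does not depend on time, the process is ergodic on $\mathbb Z^d$ and has mixing time $O(\log n)$ on the torus.*

Say that $b$ is *universally selected* if for every $\varepsilon>0$ there is $p>0$ such that every $p$-accurate positive process on $\mathbb Z^d$ has $\liminf_t\Pr(a_i(t)=b)\ge1-\varepsilon$, for all $i$ and all initial profiles.

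**Theorem 3.** *Let the reference game be binary, supermodular, and reflection symmetric.*

1. *An action is universally selected if and only if it is half-space dominant.*
2. *Suppose that $\Delta(S)<0$ for some half $S$. For every $\varepsilon>0$ there is $p>0$ such that every $p$-accurate process on $\mathbb Z^d$ started from $\vec0$ has $\Pr(a_i(t)=0)\ge1-\varepsilon$ for all $i$ and $t$. The same holds for $\vec1$ if $\Delta(S)>0$ for some half.*

If no half is tied, every sufficiently accurate positive process on $\mathbb Z^d$ therefore behaves as follows.

| Signs of $\Delta$ on the halves | Long-run behavior |
|---|---|
| All positive | $1$ is selected from every initial profile |
| All negative | $0$ is selected from every initial profile |
| Both signs occur | Each convention persists forever once established |

For memoryless time-independent rules, the first two cases are ergodic and the third is not. The third case occurs on $\mathbb Z^2$ for $\Delta=a_{\rm north}a_{\rm east}+a_{\rm south}a_{\rm west}-\tfrac12$.

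The table can fail without reflection symmetry. Let agents on $\mathbb Z$ copy their right neighbor, erring toward $0$ with probability $p$ and toward $1$ with probability $q$. The density of $1$ then tends to $q/(p+q)$, so the noise decides the outcome.

Potential games need no symmetry assumption. Consider a binary game with formal potential $\sum_F\mu(F)\prod_{i\in F}a_i$, summed over finite nonempty sets $F$. Assume that $\mu$ is translation invariant and vanishes unless $F-F\subset\mathcal N\cup\{0\}$. Let $\phi$ be the sum of $\mu$ over translation classes. This is the potential per agent of $\vec1$ minus that of $\vec0$.

**Corollary 1.** *If such a potential game is supermodular and $\phi>0$, then $1$ is universally selected.*

*Proof.* Given a half $S_u$, perturb $u$ so that $x\mapsto u\cdot x$ is injective on $\mathbb Z^d$. Then $\Delta(S_u)$ is the sum of $\mu(F)$ over the sets $F$ whose $u$-minimal point is $0$. Each translation class contains exactly one such set, so $\Delta(S_u)=\phi>0$. Supermodularity gives half-space dominance, and Theorem 1 applies. ∎

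The identity $\Delta(S_u)=\phi$ is the classical half-crystal observation of Kossel and Stranski. Here it shows that, for these games, the prediction of log-linear learning is shared by every accurate positive rule.

## IV. Sample Applications

Both models below come from [4]. In each, an agent chooses $1$ with probability $\theta(\text{lead of }1)$, where $\theta:\mathbb R\to(0,1)$ is any nondecreasing function. We fix $\varepsilon$ and take $p$ from Theorem 1.

### A. Cyber Threat Intelligence Sharing

A firm that shares pays a cost $c>0$ and receives a history-dependent value from each neighbor that shares. A firm that does not share receives zero.

**Proposition 2.** *Suppose that all values are at least $\underline v>2c/|\mathcal N|$ and that $\theta(\underline v|\mathcal N|/2-c)\ge1-p$. Then the conclusion of Theorem 1 holds for sharing.*

*Proof.* The lead is at least $\underline v|\mathcal N|/2-c$ when a half shares, and it is always at least $-c$. Take $q=\theta(-c)$. ∎

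The threshold $2c/|\mathcal N|$ is the one obtained in [4] for log-linear learning with vanishing noise. It is sharp: for a constant value below it, not sharing is half-space dominant.

### B. Epidemics

On the torus, let the infected fraction obey $\dot I=I(\beta(t)(1-I)-\gamma)$ with $I(0)>0$. The infection rate $\beta(t)\ge\beta_1>\gamma$ depends on play. Taking precautions pays $\lambda+I(t)$ for each neighbor who does the same. Ignoring them pays $1$ for each neighbor who ignores them.

**Proposition 3.** *Suppose that $0<g<\lambda-\gamma/\beta_1$ and $\theta(g|\mathcal N|/2)\ge1-p$. On all large tori, each agent takes precautions with probability at least $1-\varepsilon$ after a time independent of $n$.*

*Proof.* Comparison with the equation for $\beta\equiv\beta_1$ gives a deterministic time, independent of $n$, after which $\lambda+I\ge1+g$. From then on, the lead is at least $g|\mathcal N|/2$ when a half takes precautions. Apply Theorem 1 from that time with $q=\theta(-|\mathcal N|)$. ∎

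## V. Proving the Coupling Results

### A. The Confined Processes

Enlarging $\mathcal N$ only weakens $(\mathrm A_p)$. We may thus write $\mathcal N=\{\pm v_1,\dots,\pm v_m\}$, where $v_1,\dots,v_d$ are the coordinate vectors. We may also assume $p\le1/2$ and $q\le1/4$, and extend the marks to negative times.

Distances in space and in space-time use the supremum norm. Put $r=\max_j\|v_j\|$. A *path* is a sequence of space-time points with consecutive distances at most $r$.

A mark is a *mistake* if $\xi>1-p$ and a *birth* if $\xi\le q$. Let $Y_t$ be the set of agents playing $b$. A birth always puts its site in $Y_t$.

For a finite set $P\subset\mathbb Z^d$ and a time $s$, define $X_t^{P,s}\subset P$ for $t\ge s$ as follows. Initially $X^{P,s}_s=P$. After a mark at $x\in P$, the site $x$ belongs to the set exactly when the mark is not a mistake and the set contains $x+S$ for some half $S$. A *hole* is a point $(x,t)$ with $x\in P\setminus X_t^{P,s}$.

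Induction over the marks gives the monotone coupling:
$$X_t^{P,s}\subset Y_t\quad\Longrightarrow\quad X_{t'}^{P,s}\subset Y_{t'}\text{ for all }t'\ge t.\tag{2}$$
Likewise, $X_t^{P,s}\subset X_t^{P',s'}$ when $P\subset P'$ and $s\le s'\le t$. If these two processes differ at $x\in P$ after a mark, they differ at a neighbor of $x$. A disagreement can therefore be traced backward along a path of holes of $X^{P,s}$, until it reaches time $s'$ or steps into $P'\setminus P$.

### B. Notation Required for the Proofs

Let $K=\sum_j[0,1]v_j$, a full-dimensional zonotope. For an integer $L\ge1$, an *$L$-cell* is a set $Z=(z+LK)\cap\mathbb Z^d$ with $z\in\mathbb Z^d$.

Let $J$ be the number of facets of $K$, and let $\nu_f$ be the inner normal of facet $f$, with $\|\nu_f\|_1=1$. The *slack* of $f$ at $x\in Z$ is
$$s_f(x)=\nu_f\cdot x-\min_{y\in z+LK}\nu_f\cdot y\ \ge0.$$
It is a 1-Lipschitz function of $x$.

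**Lemma 1.** *There are $c>0$ and a finite set $\mathcal G$ of generic vectors with the following property. Let $F$ be a possibly empty set of facets whose slacks at some point of an $L$-cell are all at most $cL$. Then there are $u^+,u^-\in\mathcal G$ such that*
$$u^++u^-=2\sum_{f\in F}\nu_f,\qquad \nu_f\cdot v\ge0\quad(f\in F,\ v\in S_{u^+}\cup S_{u^-}).$$

*Proof.* By compactness and scaling, if $c$ is small then the facets in $F$ have a common point $\sum_jt_jv_j$ in $K$. This point minimizes $\nu_f$ for each $f\in F$. So $\nu_f\cdot v_j>0$ forces $t_j=0$, and $\nu_f\cdot v_j<0$ forces $t_j=1$. Thus, for a given $v\in\mathcal N$, the numbers $\nu_f\cdot v$ with $f\in F$ never take both strict signs.

Put $\nu_F=\sum_{f\in F}\nu_f$. Fix a generic vector $e$ so short that $|e\cdot v|<|\nu_F\cdot v|$ whenever the right side is nonzero, for all $F$ and $v$. Set $u^\pm=\nu_F\pm e$. These vectors are generic. If $u^\pm\cdot v>0$, then $\nu_F\cdot v\ge0$, and hence $\nu_f\cdot v\ge0$ for all $f\in F$. ∎

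Call $u\in\mathcal G$ *$\rho$-admissible at $x$* if $\nu_f\cdot v\ge0$ for every $v\in S_u$ and every facet with $s_f(x)\le\rho$. For $\rho\ge r$ this implies $x+S_u\subset Z$. We also regard $\mathbb Z^d$ as a cell with $L=\infty$ and no facets. In that case we use only $\mathcal G=\{e,-e\}$.

A *backward chain* follows a site backward in time, jumps to some neighbor when it meets a mark, and continues in the same way. Given an integer $\ell_0\ge r$, call a space-time point *regular* if every backward chain of duration $\ell_0$ from it meets no mistake and makes between $c_1\ell_0$ and $c_2\ell_0$ jumps. Here $c_2=6|\mathcal N|$, and $c_1>0$ is a small constant depending only on $|\mathcal N|$.

Fix the following constants, none of which depends on $\ell_0$, $p$, or $q$:
$$\alpha=\frac{c_1}{2}\min_{u\in\mathcal G,\,v\in S_u}u\cdot v,\qquad\beta=c_2r,\qquad R=10\beta,\qquad U=\max_{u\in\mathcal G}\|u\|_1.$$
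Choose $G\ge5\beta$ with $\alpha(G-1)>U+J$, and put $\Lambda=12R\beta G^{2J+1}$. Choose an integer
$$Q\ge\max\{10\Lambda,\ \Lambda/c,\ 2\Lambda(2\alpha+U\beta)/\alpha\},$$
and set $\ell_{k+1}=Q(k+1)^2\ell_k$.

Tile space-time by *level-$k$ boxes*, which are cubes of side $\ell_k$. A level-0 box is *bad* if it contains an irregular point. A level-$(k+1)$ box is *bad* if, within distance $R\ell_{k+1}$ of it, there are two bad level-$k$ boxes more than $10R\ell_k$ apart. By induction, badness of a level-$k$ box is determined by the marks within distance $2R\ell_k$ of it.

Let $B_k$ be the union of the bad level-$k$ boxes, and let $D_k$ be its $\Lambda\ell_k$-neighborhood. Write $D_{<k}=\bigcup_{j<k}D_j$ and $D=\bigcup_jD_j$. The definitions give the following fact.

**(F)** If $w\notin B_{k+1}$, the part of $B_k$ within distance $R\ell_{k+1}$ of $w$ has diameter at most $12R\ell_k$. The part of $D_k$ within distance $5\beta\ell_{k+1}$ of $w$ has diameter at most $3\Lambda\ell_k$.

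**Lemma 2.** *For every $\eta>0$, one can choose $\ell_0$ and then $p>0$ so that, for all $k$, each level-$k$ box is bad with probability at most $\eta^{2^k}$.*

*Proof.* Consider time-ordered sequences of $j$ marks at successively neighboring sites, starting from a given site, in a window of length $2\ell_0$. Their expected number is at most $(2|\mathcal N|\ell_0)^j/j!$. For $j=c_2\ell_0$ this is exponentially small in $\ell_0$.

Along a prescribed sequence of jumps from a fixed point, the waiting times are independent rate-one exponentials. So the probability that some chain from that point makes fewer than $c_1\ell_0$ jumps in time $\ell_0-1$ is at most
$$|\mathcal N|^{\lceil c_1\ell_0\rceil}\Pr(\mathrm{Poisson}(\ell_0-1)\le c_1\ell_0).$$
This is exponentially small if $c_1$ is small. Apply it to the polynomially many points with integer times near a level-0 box. Once $\ell_0$ is fixed, a small $p$ makes a nearby mistake unlikely. Hence the probability $\delta_0$ that a level-0 box is bad can be made arbitrarily small.

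At higher levels, independence gives $\delta_{k+1}\le M_k^2\delta_k^2$, where $M_k=((2R+3)Q(k+1)^2)^{d+1}$. Therefore
$$2^{-k}\log\delta_k\le\log\delta_0+\sum_{j\ge0}2^{-j}\log M_j,$$
and the series converges. ∎

In particular, every fixed point $w$ satisfies
$$\Pr(w\in D)\le(2\Lambda+3)^{d+1}\sum_k\eta^{2^k}.\tag{3}$$

**Lemma 3.** *A path in $D_{<k}$ that starts outside $B_k$ stays within distance $\ell_k$ of its start.*

*Proof.* The case $k=0$ is vacuous. Suppose a path in $D_{<k+1}$ starts at $w\notin B_{k+1}$ and travels farther than $\ell_{k+1}$. By (F), the ball of radius $\ell_{k+1}$ about $w$ contains a concentric shell of width $4\ell_k$ that misses $D_k$. In crossing this shell, the path has a subpath in $D_{<k}\setminus B_k$ that travels at least $4\ell_k-2r>\ell_k$. This contradicts the statement for $k$. ∎

### C. Holes Remain Near Bad Boxes

The next lemma shows that a cell repairs itself everywhere, including on its facets, edges, and vertices.

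**Lemma 4.** *Let $Z$ be a cell. Consider a set of holes in $Z\times[s,\infty)$ with three properties:*

- *there are none at time $s$;*
- *the status of a site changes only at its marks;*
- *if $x$ is a hole just after a mark that is not a mistake, and $x+S_u\subset Z$ with $u\in\mathcal G$, then $x+S_u$ contains a hole at that time.*

*If $Z$ is an $\ell_{k+1}$-cell and $Z\times[s,t]$ avoids $B_k$, then all holes up to time $t$ lie in $D_{<k}$. If $Z=\mathbb Z^d$, then all holes lie in $D$.*

*Proof.* Call a hole outside $D_{<k}$ a *$k$-hole*. Put $\alpha_0=2\alpha$ and
$$\alpha_{k+1}=\alpha_k-(2\alpha+U\beta)\Lambda\ell_k/\ell_{k+1}.$$
The choice of $Q$ gives $\alpha_k\ge\alpha$ for all $k$. We prove the following statement for $L$-cells with $L\ge\ell_k$.

$(\mathrm H_k)$: If $(x,t)\notin B_k$ is a $k$-hole and $u$ is $R\ell_k$-admissible at $x$, then there is a $k$-hole $(x',t')$ with
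$$\ell_k\le t-t'\le2\ell_k,\qquad\|x'-x\|\le\beta(t-t'),\qquad u\cdot(x'-x)\ge\alpha_k(t-t').$$
We call the move to $(x',t')$ a *$u$-step* of level $k$.

For $k=0$, follow holes backward for time $\ell_0$, jumping by an element of $S_u$ at each mark. Regularity excludes mistakes and keeps the chain within $\beta\ell_0$ of $x$, where $u$ is $r$-admissible. So the required jumps exist. There are at least $c_1\ell_0$ of them, which proves $(\mathrm H_0)$.

Now assume $(\mathrm H_k)$, and let $w=(x,t)$ and $u$ satisfy the hypotheses of $(\mathrm H_{k+1})$. Every sequence constructed below lasts at most $3\ell_{k+1}$. It therefore stays within $3\beta\ell_{k+1}$ of $w$, where (F) applies and $u$ is $R\ell_k$-admissible.

Take $u$-steps of level $k$ from $w$ until time $2\ell_{k+1}$ has elapsed or a point of $B_k$ is reached. Suppose the latter happens first, at $w_*=(x_*,t_*)$. We construct a detour around this point.

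There are only $J$ facets. Hence some $\sigma=12R\ell_kG^{2j}$ with $0\le j\le J$ has the property that no slack at $x_*$ lies in $(\sigma,G^2\sigma]$. Let $F$ be the set of facets with slack at most $\sigma$ at $x_*$. Since $\sigma\le\Lambda\ell_k\le cL$, Lemma 1 supplies vectors $u^\pm$ for $F$.

As $w\notin D_k$, we have $t-t_*\ge\Lambda\ell_k/\beta\ge G\sigma$. Let $(x_1,t_1)$ be the last point of the sequence with $t_1\ge t_*+G\sigma$. From it, take $u^+$-steps until $B_k$ is reached or the time falls below $t_*-\sigma$. Separately, do the same with $u^-$.

Each attempt lasts at most $2G\sigma\le\Lambda\ell_k$ and stays within $4\beta G\sigma$ of $w_*$. There, facets outside $F$ have slack greater than $G^2\sigma-4\beta G\sigma\ge R\ell_k$. Thus $u^\pm$ are admissible and the steps exist.

Suppose both attempts reach $B_k$. By (F), they do so within distance $\sigma$ of $w_*$, and so after a time of at least $(G-1)\sigma$. Therefore
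$$u^\pm\cdot(x_*-x_1)\ge\big(\alpha(G-1)-U\big)\sigma>J\sigma.$$
Averaging the two inequalities gives
$$J\sigma<\sum_{f\in F}\big(s_f(x_*)-s_f(x_1)\big)\le J\sigma,$$
a contradiction. So one attempt passes below time $t_*-\sigma$. Use it as the detour, and then resume $u$-steps until time $2\ell_{k+1}$ has elapsed in total. By (F), no further point of $B_k$ is met.

With or without a detour, we now have a sequence of $k$-holes. Among those with elapsed time in $[\ell_{k+1},2\ell_{k+1}]$, two are more than $3\Lambda\ell_k$ apart in time. By (F), one of them, $(x',t')$, lies outside $D_k$ and is thus a $(k+1)$-hole. Every step obeys the speed bound $\beta$, and only the detour uses a vector other than $u$. Hence
$$u\cdot(x'-x)\ge\alpha_k(t-t')-(2\alpha+U\beta)\Lambda\ell_k\ge\alpha_{k+1}(t-t').$$
This proves $(\mathrm H_{k+1})$.

In an $\ell_{k+1}$-cell, Lemma 1 gives an $R\ell_k$-admissible vector at every site. If $B_k$ is avoided, any $k$-hole therefore yields another at least $\ell_k$ earlier, and so on indefinitely. This is impossible, since there are no holes before time $s$.

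In $\mathbb Z^d$, a hole outside $D$ satisfies the hypotheses of $(\mathrm H_k)$ for every $k$. Taking $\ell_k>t-s$ gives the same contradiction. ∎

Call a finite union of $\ell_{k+1}$-cells *$k$-fat*; the empty set qualifies. If $Z\subset P$, every hole of $X^{P,s}$ in $Z$ is also a hole of $X^{Z,s}$. Lemmas 3 and 4 therefore give the following.

**(P)** If $P$ is $k$-fat and $P\times[s,t]$ avoids $B_k$, then every path of holes of $X^{P,s}$ up to time $t$ stays within $\ell_k$ of its start.

### D. A Sequence of Couplings That Grows a Cell

Creating a large seed takes a long time, and only a much fatter set survives that wait. The next lemma orders the growth accordingly. All cubes and boxes in it have integer corners.

**Lemma 5.** *Let $1=\lambda_0<\lambda_1<\dots<\lambda_{m+1}$ be integers. The cube $[0,\lambda_{m+1}]^m$ can be built from the empty set by successively adding subcubes with sides in $\{\lambda_0,\dots,\lambda_m\}$, subject to the following rule. Whenever a cube of side $\lambda_j$ is added, the set built so far is a union of cubes of side $\lambda_{j+1}$.*

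*Proof.* We prove a claim by induction on $j$. Let $\Omega$ be a union of cubes of side $\lambda_{j+1}$. Let $\Gamma$ be a box with sides at least $\lambda_{j+1}$, and let $\Phi$ be a $j$-dimensional face of $\Gamma$. Suppose that every unit cube of $\Gamma$ not contained in $\Omega$ meets $\Phi$. The claim is that $\Omega\cup\Gamma$ can be built from $\Omega$ under the rule.

For $j=0$, at most one unit cube is missing, and we add it.

For $j\ge1$, first add a cube $\Gamma_0\subset\Gamma$ of side $\lambda_j$ that meets $\Phi$. Extend it inside $\Gamma$ by one unit at a time, in directions parallel to $\Phi$, until it contains $\Phi$. This gives boxes $\Gamma_0\subset\Gamma_1\subset\cdots$.

Let $\Psi$ be the facet of $\Gamma_{s+1}$ that has just moved. A unit cube of $\Gamma_{s+1}$ not contained in $\Omega\cup\Gamma_s$ meets both $\Phi$ and $\Psi$. It therefore meets $\Phi\cap\Psi$, which is a $(j-1)$-dimensional face of $\Gamma_{s+1}$. Also, $\Omega\cup\Gamma_s$ is a union of cubes of side $\lambda_j$. So the claim for $j-1$ carries out each extension. The last box contains every unit cube of $\Gamma$ that meets $\Phi$, which proves the claim.

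Now take $j=m$, $\Omega=\emptyset$, and $\Phi=\Gamma=[0,\lambda_{m+1}]^m$. ∎

Fix $\eta\le e^{-1}$, and choose $\ell_0$ and $p$ by Lemma 2. For a large integer $k$, set
$$k_0=k,\qquad k_{j+1}=k_j^3,\qquad k_*=k_{m+1},\qquad W=\ell_{k_*+1},\qquad Z=WK\cap\mathbb Z^d.$$
For large $k$ we have $\log\ell_{k_j+1}\le k_j^2$. In particular, $\log W$ and $\log|Z|$ are bounded by polynomials in $k$.

**Proposition 4.** *Let $q,\delta>0$. For all large $k$ there are $t_0\ge2W$ and an event $E$ of probability at least $1-\delta$, determined by the marks within distance $2W$ of $Z\times[0,2t_0]$, on which the following hold.*

1. *The set $Z\times[0,2t_0]$ avoids $B_{k_*}$.*
2. *For every process satisfying $(\mathrm A_p)$ and $(\mathrm B_q)$ from time $0$, each point $(x,t)\in Z\times[t_0-W,2t_0]$ with $x\notin Y_t$ lies in $D_{<k_*}$.*

*Proof.* **Step 1: the domains.** Apply Lemma 5 with $\lambda_j=\ell_{k_j+1}$ for $j\ge1$. Map each set into $\mathbb R^d$ by $(t_j)\mapsto\sum_jt_jv_j$, and intersect with $\mathbb Z^d$. A cube of side $L$ maps to an $L$-cell. After deleting repetitions, we obtain
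$$\emptyset=P_0\subsetneq P_1\subsetneq\dots\subsetneq P_M=Z,\qquad M\le W^m.$$
Each step $h<M$ has a *rank* $j\in\{0,\dots,m\}$ such that $P_h$ is $k_{j+1}$-fat and $P_{h+1}\setminus P_h$ lies in a $\lambda_j$-cell. Every $P_h$ is also $k_0$-fat, since a cube is a union of cubes of any smaller integer side.

Let $V_h$ be the set of sites within distance $\ell_{k_0}+r$ of $P_{h+1}\setminus P_h$. For a step of rank $j$, we have $|V_h|\le\exp(Ck_j^2)$, with $C$ independent of $k$. Since $k_{j+1}=k_j^3$, for large $k$ this gives
$$q^{-|V_h|}\le\exp\big(2^{k_{j+1}-2}\big).\tag{4}$$
This is where $k$ is chosen in terms of $q$, after $p$ has been fixed.

**Step 2: keeping a domain.** Window $i$ is the interval $((i-1)W,iW]$. Write $X_i(P)=X^{P,(i-1)W}_{iW}$, and say that $P$ is *held at $i$* if $X_i(P)\subset Y_{iW}$. Define the event
$$\mathrm{Keep}(h,i)=\big\{X^{P_h,(i-2)W}_{iW}=X_i(P_h)\big\}.$$
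By (2), if $P_h$ is held at $i-1$ and $\mathrm{Keep}(h,i)$ occurs, then $P_h$ is held at $i$.

If $\mathrm{Keep}(h,i)$ fails, tracing the disagreement backward gives a path of holes of $X^{P_h,(i-2)W}$ of duration $W>\ell_{k_*}$. For a step of rank $j$, (P) and Lemma 2 yield
$$\Pr(\mathrm{Keep}(h,i)\text{ fails})\le3W|Z|\exp(-2^{k_{j+1}}).\tag{5}$$

**Step 3: enlarging a domain.** Call window $i$ *clean for $h$* if
$$X_i(P_{h+1})\setminus X_i(P_h)\subset V_h$$
and every site of $V_h$ has a mark in the window that is not a mistake.

A disagreement between these two confined processes traces back to $P_{h+1}\setminus P_h$. By (P) at level $k_0$, the inclusion therefore fails with probability at most $3W|Z|\exp(-2^k)$. The second requirement fails with probability at most $|V_h|e^{-W/2}$. Both bounds tend to zero, so for large $k$ a window is clean with probability at least $1/2$.

Let $\mathrm{Add}(h,i)$ be the event that the window is clean for $h$ and that, at every site of $V_h$, the last non-mistake mark in the window is a birth. If $P_h$ is held at $i$ and $\mathrm{Add}(h,i)$ occurs, then $P_{h+1}$ is held at $i$. Indeed, at a site of $X_i(P_{h+1})\setminus X_i(P_h)$ the last mark is not a mistake, so it is a birth.

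Let $\mathcal F$ record the positions of all marks and which of them are mistakes. Cleanliness and the Keep events are $\mathcal F$-measurable, and
$$\Pr(\mathrm{Add}(h,i)\mid\mathcal F)=\Big(\frac q{1-p}\Big)^{|V_h|}\mathbf 1_{\{\text{window }i\text{ is clean for }h\}}.$$
Consequently $q^{|V_h|}/2\le\Pr(\mathrm{Add}(h,i))\le1/2$. Moreover, conditioning on $\mathrm{Add}(h,i)$ or on its complement at most doubles the probability of any $\mathcal F$-measurable event. The event $\mathrm{Add}(h,i)$ depends only on window $i$.

**Step 4: running through the domains.** Put $\kappa_0=0$. Let $\kappa_i=\kappa_{i-1}+1$ if $\kappa_{i-1}<M$ and $\mathrm{Add}(\kappa_{i-1},i)$ occurs. Otherwise let $\kappa_i=\kappa_{i-1}$. As long as the events $\mathrm{Keep}(\kappa_{i-1},i)$ occur, $P_{\kappa_i}$ is held at $i$, whatever the initial profile. The counter spends on average at most $2q^{-|V_h|}$ windows at each $h<M$.

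The event $\mathrm{Keep}(h,i)$ depends only on windows $i-1$ and $i$. Given all earlier windows, specifying $\kappa_{i-1}=h<M$ conditions these two windows only on one Add event or its complement. Hence
$$\Pr(\kappa_{i-1}=h,\ \mathrm{Keep}(h,i)\text{ fails})\le2\Pr(\kappa_{i-1}=h)\Pr(\mathrm{Keep}(h,i)\text{ fails}).$$
Sum over $i$ and over $h<M$, and use (4) and (5). The probability that a required Keep event fails before the counter reaches $M$ is at most
$$12W^{m+1}|Z|\exp(-2^{k_1-1}),$$
which tends to zero.

Put $H=\lceil\exp(2^{k_*-1})\rceil$ and $t_0=HW$. By (4), the expected number of windows needed to reach $M$ is at most $2W^m\exp(2^{k_*-2})=o(H)$. So $\kappa_{H-1}=M$ with probability tending to one. Also, $Z\times[-W,2t_0]$ meets $B_{k_*}$ with probability at most $3HW|Z|\exp(-2^{k_*})$, which tends to zero.

Let $E$ be the intersection of these three favorable events. On $E$, property (P) gives $\mathrm{Keep}(M,i)$ for all $1\le i\le H$, so $Z$ is held at $H-1$. By (2), $Y_t\supset X_t^{Z,(H-2)W}$ for all $t\ge t_0-W$. Lemma 4 places the holes of this process, up to time $2t_0$, in $D_{<k_*}$. ∎

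Proposition 4 involves only a bounded region. It therefore holds unchanged on every sufficiently large torus.

### E. Proofs of Theorems 1–3

*Proof of Theorem 1.* Choose $\eta\le e^{-1}$ so that the right side of (3) is at most $\varepsilon/2$. Lemma 2 then fixes $p$, independently of $q$. Apply Proposition 4 with $\delta=\varepsilon/2$.

Given $i$ and $t\ge t_0$, translate the construction so that it starts at time $t-t_0$ and its cell contains $i$. If $a_i(t)\ne b$, then either $E$ fails or $(i,t)\in D_{<k_*}$. The total probability is at most $\varepsilon$. ∎

*Proof of Theorem 2.* Take $\eta=e^{-1}$. Partition space into boxes with sides between $W/5$ and $W/2$. A *block* is the product of such a box with an interval $[jt_0,(j+1)t_0)$, where $j\ge1$.

The cell $Z$ contains the lattice cube $[0,W]^d$. To each block attach a translate of $E$ that starts at time $(j-1)t_0$ and places the block's spatial box in the middle of this cube. Call the block *good* if that event occurs.

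A disagreement between the two copies traces back to time $0$ along a path of disagreements, because the rule is memoryless. At each point of this path, at least one copy does not play $b$.

Suppose such a path starts in a good block. Until it first travels farther than $\ell_{k_*}$, it stays in the region covered by part 2 of Proposition 4, and hence in $D_{<k_*}$. It starts outside $B_{k_*}$ by part 1. This contradicts Lemma 3. So good blocks contain no disagreements.

A disagreement at a time in $[jt_0,(j+1)t_0)$ therefore gives a sequence of $j$ distinct, successively adjacent blocks, none of them good, starting from a specified block. There are at most $3^{(d+1)j}$ such sequences. The region that determines a block's event overlaps at most $C$ such regions, where $C$ depends only on $\mathcal N$. Each sequence thus contains at least $j/C$ blocks with independent events. The probability of a disagreement is at most
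$$3^{(d+1)j}\delta^{j/C}\le e^{-j}$$
if $\delta$ is small enough. This proves the stated bound.

Ergodicity follows by starting one copy from an invariant law, which exists by compactness. The mixing bound follows from a union bound over the $n^d$ sites. ∎

*Proof of Theorem 3.* Suppose $\Delta(S)<0$ for a half $S$. Then also $\Delta(-S)<0$. The sets $S$ and $-S$ partition the neighborhood. By supermodularity, $0$ is the unique best response whenever all agents in $i+S$, or all agents in $i-S$, play $0$.

Take $b=0$ and $Z=\mathbb Z^d$, and choose the generic vector $e$ so that $S_e\supset S$. Regard the agents playing $1$ as holes. For a $p$-accurate process started from $\vec0$, these holes satisfy the hypotheses of Lemma 4 with $\mathcal G=\{e,-e\}$. So all holes lie in $D$, and (3) proves part 2. The statement for $\vec1$ follows by exchanging the actions.

In part 1, sufficiency is Theorem 1. For necessity, suppose that $1$ is not half-space dominant. By supermodularity, $\Delta(S)\le0$ for some half $S$. Consider the rule that chooses a best response with probability $1-p$, breaking ties toward $0$, and otherwise chooses the other action. This rule is $p$-accurate and positive, and the preceding argument applies to it. For all small $p$, it keeps $\Pr(a_i(t)=0)\ge3/4$ forever from $\vec0$. Hence $1$ is not universally selected. The argument for action $0$ is symmetric. ∎

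## VI. Conclusion

On large lattices, a half-space dominant action is selected by every sufficiently accurate positive learning process, even when its mistakes are history-dependent and heavily biased against that action. For binary supermodular games with reflection symmetry and no tied halves, finitely many payoff comparisons decide between selection and lock-in.

Several questions remain open. Our constants are far from optimal, and the true dependence of the waiting time on $q$ is not determined. With three or more actions we prove only sufficiency. The results also do not cover rules in which an agent's own action settles an even split of its neighbors, such as the symmetric majority rule discussed in [14]. Finally, it would be useful to know which networks other than lattices admit selection independent of the learning rule.
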